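# Large-Amplitude Decay Rate of the Controlled Landau–Lifshitz Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A thin magnetic wire of length $L$ with free ends is modelled by the Landau–Lifshitz equation with exchange energy only, damping $\nu>0$, and an applied field as the control. Without a field, the slowest nonconstant linear mode decays at the rate $\nu\pi^2/L^2$. It is shown that all large states decay faster. For every field bounded in $L^2$, the norm of the gradient falls at a rate of at least $(\nu+1/\nu)\pi^2/L^2$ until it reaches a level independent of the initial state. This rate is optimal among estimates that are linear in the size of the field. As the energy tends to infinity, the modulus of the gradient is dominated, in local mean square, by a solution of the heat equation with diffusivity $\nu+1/\nu$. A degree argument shows that no bounded Lipschitz feedback improves the worst-case rate in the limit of short times.

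*Key words:* Decay rate, Feedback limitations, Landau–Lifshitz equation, Nonlinear control systems, Partial differential equations

## 1 Introduction

The magnetization in a ferromagnet precesses about the effective field and relaxes towards it [1]. Writing to a magnetic memory means bringing the magnetization to a chosen uniform state, and the time needed for this matters. The damping parameter $\nu$ is usually small, so relaxation is expected to be slow.

Chow and Morris [2] study a wire with free ends and the proportional control $u=k(r-m)$, with the aim of reaching the equilibrium $r$ from any initial state. When $u$ is added to the equation, they obtain global exponential decay in $H^1$ for large $k$, at a rate that grows with $k$. When $u$ acts as an applied field, as it does in practice, they obtain a nonincreasing Lyapunov function but no rate. Local stability for this control is studied further in [3]. Decay estimates near domain walls and helical states can be found in [4,5]. On a ring, states of high energy and small dissipation are close to multiply covered great circles, and short pulses that lower their energy are constructed in [6].

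For arbitrary data, the available tool is the energy identity together with the Poincaré inequality for $m\times m_x$ used in [2]. With the best constant and no field, it gives the rate $\nu\pi^2/L^2$. Since the linearization has the same rate, this estimate appears to be final. However, the initial states that take longest to bring into a bounded set are far from equilibrium. How fast do they decay, and does the gain affect their rate?

It is shown here that the large-amplitude rate is
$$
\lambda=\Big(\nu+\frac1\nu\Big)\frac{\pi^2}{L^2}.
$$
For every bounded field, every solution decays at least this fast down to a fixed energy level (Theorem 4). Thus precession, which conserves energy, multiplies the guaranteed rate by $1+\nu^{-2}$. There is also a local comparison with the heat equation as the energy tends to infinity (Theorem 5). The rate is optimal in two senses. For each bounded Lipschitz feedback, it is the exact worst-case rate of large states in the limit of short times (Theorem 8). Over long times, no estimate that is linear in the size of the field has a larger rate (Theorem 9). Optimality over long times for a fixed feedback is not proven.

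The coefficient $\nu+1/\nu$ is known from thin films, where strong shape anisotropy holds the magnetization near a plane and precession acts as additional damping [7,8]. It is also visible in the self-similar solutions of Gutiérrez and de Laire [9] on the whole line. The results below concern general solutions, and there is no anisotropy to confine them. Three familiar devices are used: a parallel frame [10], relative entropy weights [11], and the Bott–Samelson family of broken geodesics [12]. Degree arguments were used to obstruct stabilization of sphere-valued equations in [13].

Section 2 contains the model and the energy identities. The decay estimates and the limitation on feedback are proven in Section 3. An explicit family of solutions in Section 4 establishes optimality over long times.

## 2 Landau–Lifshitz Equation

Fix $L>0$ and $\nu>0$. The magnetization $m(x,t)\in\mathbb R^3$ in an applied field $u(x,t)$ satisfies
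$$
\begin{aligned}
&m_t=m\times(m_{xx}+u)-\nu\, m\times\big(m\times(m_{xx}+u)\big),\\
&m_x(0,t)=m_x(L,t)=0,\qquad m(x,0)=m_0(x).
\end{aligned}\tag{1}
$$
Throughout, $m_0$ belongs to $\mathcal M=\{m\in H^1(0,L;\mathbb R^3):|m|=1\}$. The norm of $L^2(0,L)$ is $\|\cdot\|$. The symbols $\int$ and $\iint$ denote integration over $(0,L)$ and $(0,L)\times(0,T)$. Solutions are taken in
$$
X_T=\{m\in H^1(0,T;L^2)\cap L^2(0,T;H^2): m_x=0\text{ at }x=0,L\}\subset C([0,T];H^1).
$$
They satisfy $|m|=1$, because $m\cdot m_t=0$.

A feedback $u=K(m)$ is called *admissible* if $K:H^1\to L^2$ is Lipschitz on bounded sets and bounded on $\mathcal M$. The proportional control $K(m)=k(r-m)$, with $r$ a constant unit vector, is admissible for every $k\ge0$.

Define
$$
\kappa=\nu+\frac1\nu,\qquad E=\tfrac12|m_x|^2,\qquad \tau=m_{xx}+|m_x|^2m,\qquad \omega=m\cdot(m_x\times m_t),
$$
so that $\lambda=\kappa\pi^2/L^2$. The vector $\tau$ is the tangential part of $m_{xx}$. The function $\omega$ is the density of signed area swept out on the sphere.

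With $u^\top=u-(u\cdot m)m$, equation (1) is equivalent to
$$
\kappa(\tau+u^\top)=m_t-\nu^{-1}m\times m_t. \tag{2}
$$
Hence $|\tau|\le|m_t|+|u|$. Scalar multiplication by $m_t$ and by $m_x$ gives
$$
(\tau+u)\cdot m_t=\frac{|m_t|^2}{\kappa},\qquad
m_x\cdot m_t=\kappa E_x+\kappa\,u\cdot m_x-\frac{\omega}{\nu}. \tag{3}
$$
For any Lipschitz weight $w(x,t)$, integration by parts and the first identity in (3) yield
$$
\frac{d}{dt}\int wE+\frac1\kappa\int w|m_t|^2=\int\big(w_tE-w_x\,m_x\cdot m_t+w\,u\cdot m_t\big). \tag{4}
$$
In particular, with $C$ depending only on $\nu$,
$$
\sup_{t\le T}\|m_x\|^2+\iint\big(|m_t|^2+|\tau|^2\big)\le C\Big(\|m_{0,x}\|^2+\iint|u|^2\Big). \tag{5}
$$

The next result is standard. The argument is recalled so that feedback is covered.

**Theorem 1.** *Let $T>0$, and let $u$ be square integrable or given by an admissible feedback. For each $m_0\in\mathcal M$, problem (1) has a unique solution in $X_T$. It depends continuously on $m_0$.*

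**Proof.** For unit vectors, the damping term $-\nu m\times(m\times m_{xx})$ equals $\nu m_{xx}+\nu|m_x|^2m$. Make this replacement. The linear Neumann problem
$$
v_t-\nu v_{xx}-m_0\times v_{xx}=f,\qquad v(0)\in H^1,
$$
is well posed in $X_T$ for square integrable $f$. Indeed, multiplication by $v_{xx}$ gives the a priori estimate, and the method of continuity gives existence.

On bounded subsets of $X_T\cap C([0,T];H^1)$ with $m(0)=m_0$, interpolation gives $\|m-m_0\|_{L^\infty}\le CT^{1/4}$ and $\|m_x\|_{L^4_{x,t}}\le CT^{1/8}$. The remaining terms of the equation therefore define a contraction for small $T$. This gives local existence, uniqueness and continuous dependence.

The function $p=|m|^2-1$ satisfies $p_t=\nu p_{xx}+2\nu|m_x|^2p$ with Neumann conditions and zero initial value, so it vanishes. Estimate (5) then allows the solution to be continued. $\square$

The function $|m_x|$ vanishes at both ends, and its derivative is bounded by $|\tau|$. Thus $\|m_x\|\le(L/\pi)\|\tau\|$. If $u=0$, then $|m_t|^2/\kappa=\nu|\tau|^2$, and (4) gives
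$$
\|m_x(t)\|\le e^{-\nu\pi^2t/L^2}\|m_{0,x}\|. \tag{6}
$$
This is the rate of the mode $\cos(\pi x/L)$ of the linearized equation.

## 3 Decay Rate

If $\omega$ and $u$ could be dropped from (3), the energy flux would be that of a heat equation with diffusivity $\kappa$. When $\|m_x\|$ is of order $N$, however, $\omega$ may be of order $N^2$, like the other terms. The first lemma implies that its smooth averages are only of order $N^{3/2}$. The lemma uses the curvature of the sphere but not equation (1).

**Lemma 2.** *Let $m\in X_T$ with $|m|=1$. Let $0<h\le\rho\le L$ and $h\le L/4$, and put $y=x+\rho$. If $\varphi(x,t)$ is Lipschitz and $|\varphi|+y|\varphi_x|+y^2|\varphi_t|\le y^{-2}$, then*
$$
\Big|\iint\varphi\,\omega\Big|\le C\mathcal R,
$$
*where $C$ is an absolute constant and*
$$
\mathcal R=h\iint y^{-2}\big(|\tau|^2+|m_t|^2+y^{-2}|m_x|^2\big)+\frac1\rho\Big(\frac{T}{h^{3}}+\frac1h\Big).
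$$

**Proof.** Even reflection, mollification and projection onto the sphere give smooth approximations of $m$ in $X_T$. It may therefore be assumed that $m$ is smooth.

Choose a smooth unit tangent field $n$ along $m$ with $n_x=-(n\cdot m_x)m$. Set
$$
c=n+i\,m\times n,\qquad q=m_x\cdot c,\qquad z=m_t\cdot c,\qquad V=n_t\cdot(m\times n).
$$
Then $|q|=|m_x|$, $|q_x|=|\tau|$, $|z|=|m_t|$ and $\omega=\operatorname{Im}(\bar qz)$. Also $c_x=-qm$ and $c_t=-zm-iVc$. Equality of the mixed derivatives of $c$ gives
$$
q_t+iVq=z_x,\qquad V_x=-\omega .
$$

Truncate $q$ by setting $F=f(q)$, where $f(q)=hq/\sqrt{1+h^2|q|^2}$. As a map of $\mathbb R^2$, $f$ commutes with rotations and satisfies $|f|\le1$, $|Df|\le h$ and $|D^2f|\le Ch^2$. Hence
$$
F_t+iVF=P_x+S,\qquad P=Df(q)z,\qquad S=-D^2f(q)[q_x,z],
$$
with $|P|\le h|z|$, $|S|\le Ch^2|q_x||z|$ and $|F_x|\le h|q_x|$.

Let a superscript $+$ denote evaluation at $x+h$, and put $W=\bar FF^+$. Differentiation of $W$ gives
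$$
iW\int_x^{x+h}\omega\,d\xi=W_t-(\bar PF^++\bar FP^+)_x+\bar PF_x^++\bar F_xP^+-\bar SF^+-\bar FS^+. \tag{7}
$$
Let $\chi$ be the piecewise linear cutoff that equals $1$ on $[h,L-2h]$ and vanishes outside $(0,L-h)$. Define
$$
\Phi(\xi,t)=\frac1h\int_{\xi-h}^{\xi}\chi\varphi W\,dx .
$$
Multiply (7) by $\chi\varphi/h$ and integrate. The left side becomes $i\iint\Phi\omega$. On the right, integrate the first two terms by parts, using
$$
|W|\le1,\qquad |(\chi\varphi)_x|\le 2h^{-1}y^{-2},\qquad |(\chi\varphi)_t|\le h^{-2}y^{-2},\qquad \int y^{-2}\le\rho^{-1}.
$$
The result is
$$
\Big|\iint\Phi\omega\Big|\le\frac1\rho\Big(\frac2h+\frac T{h^3}\Big)+C\int_0^T\!\!\int_0^{L-h}y^{-2}\big(|z|+|z^+|\big)\big(h^{-1}+h|q_x|+h|q_x^+|\big).
$$
The weight $y$ changes by a factor of at most $3$ over a distance $2h$, and $h^{-1}|z|\le h|z|^2+h^{-3}$. Therefore $|\iint\Phi\omega|\le C\mathcal R$.

It remains to replace $\Phi$ by $\varphi$. Let $J(\xi)$ be the integral of $|q_x|$ over $[\xi-2h,\xi+2h]\cap[0,L]$. The value $f(q)$ consists of the first two components of the unit vector in the direction $(q,1/h)$. Consequently $|q_1||f(q_2)-f(q_1)|\le2|q_2-q_1|$ for all $q_1,q_2$. For $x\le\xi\le x+h$,
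$$
|W(x)-1|\le|F(x)-F(\xi)|+|F(x+h)-F(\xi)|+1-|F(\xi)|^2,
$$
and so $|q(\xi)||W(x)-1|\le4J(\xi)+h^{-1}$. Together with $|\varphi(x)-\varphi(\xi)|\le Chy^{-3}$, this shows that on $[2h,L-2h]$,
$$
|\omega||\Phi-\varphi|\le Cy^{-2}|z|\big(J+h^{-1}+h|q|/y\big). \tag{8}
$$
Within $2h$ of an end, the boundary condition gives $|q|\le J$, while $|\Phi-\varphi|\le Cy^{-2}$. Thus (8) holds there as well.

Finally, $\int y^{-2}J^2\le Ch^2\int y^{-2}|q_x|^2$. By Young's inequality, the integral of (8) is at most $C\mathcal R$. $\square$

The next lemma uses a weight of relative entropy type [11].

**Lemma 3.** *Let $A>0$ and $\psi\ge0$ be smooth on $[0,L]\times[0,T]$, with $A_t=\kappa A_{xx}$. Put*
$$
w=\frac\psi A,\qquad g=\frac{A_x}{A},\qquad \varphi=\frac{(\psi A)_x}{A^2}.
$$
*Every solution of (1) satisfies*
$$
\frac d{dt}\int wE+\frac1\kappa\int w|m_t-\kappa gm_x|^2
=\int\frac{\psi_t+\kappa\psi_{xx}}{A}E+\frac1\nu\int\varphi\,\omega+\int u\cdot(wm_t-\kappa\varphi m_x). \tag{9}
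$$
*Suppose also that $\psi_t+\kappa\psi_{xx}=0$, $\iint|u|^2\le U^2$ and $N\ge\max\{1,U,\|m_{0,x}\|\}$. Then*
$$
\Big[\int w|m_x|^2\Big]_{t=0}^{t=T}\le C(1+T)\big(\|w\|_{L^\infty}+\|\varphi\|_{C^1}\big)\big(N^{3/2}+NU\big), \tag{10}
$$
*where $C$ depends only on $\nu$ and $L$.*

**Proof.** Since $\varphi=w_x+2gw$, identity (4) shows that the left side of (9) equals
$$
\int\big((w_t+2\kappa g^2w)E-\varphi\,m_x\cdot m_t+w\,u\cdot m_t\big).
$$
Insert the second identity in (3) and integrate $\varphi E_x$ by parts. There are no boundary terms, because $E=0$ at both ends. The coefficient of $E$ becomes
$$
w_t+2\kappa g^2w+\kappa\varphi_x=\frac{\psi_t+\kappa\psi_{xx}}{A}-\frac{\psi(A_t-\kappa A_{xx})}{A^2},
$$
which proves (9). To obtain (10), integrate in time, apply Lemma 2 with $\rho=L$ and $h=L/(4\sqrt N)$, and use (5). $\square$

The main result follows. The field may be open loop or produced by a feedback.

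**Theorem 4.** *For every $\varepsilon>0$ there is a constant $R$, depending only on $\varepsilon$, $\nu$ and $L$, with the following property. Every solution of (1) with $\|u(t)\|\le U$ for almost all $t$ satisfies*
$$
\|m_x(t)\|\le(1+\varepsilon)\max\big\{e^{-\lambda t}\|m_{0,x}\|,\;R(1+U)\big\},\qquad t\ge0 .
$$

**Proof.** Put $B=1+U$, and suppose first that $N=\|m_{0,x}\|\ge B$. For $0<\delta\le1$ define
$$
\phi=\sin\frac{\pi(x+\delta)}{L+2\delta},\qquad \mu=\frac{\kappa\pi^2}{(L+2\delta)^2},\qquad A=e^{-\mu t}\phi,\qquad \psi=e^{\mu t}\phi .
$$
These functions satisfy the hypotheses of Lemma 3, with $w=e^{2\mu t}$ and $\varphi=2e^{2\mu t}\phi'/\phi$. For $t\le1$, $\|\varphi\|_{C^1}\le C\delta^{-2}$, and (10) gives
$$
e^{2\mu t}\|m_x(t)\|^2\le N^2\big(1+C\delta^{-2}(B/N)^{1/2}\big).
$$
Since $\lambda-\mu\le C\delta$, the choice $\delta=(B/N)^{1/6}$ yields
$$
\|m_x(t)\|\le\big(1+C_1(B/N)^{1/6}\big)e^{-\lambda t}N,\qquad0\le t\le1. \tag{11}
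$$

Choose $R\ge1$ so large that
$$
1+C_1R^{-1/6}\le e^{\lambda/2},\qquad \exp\Big(\frac{C_1R^{-1/6}}{1-e^{-\lambda/12}}\Big)\le1+\varepsilon .
$$
Now take any solution. Only times $t$ with $\|m_x(t)\|>RB$ need to be considered. Let $t_0$ be the last time before $t$ at which $\|m_x\|=RB$, or let $t_0=0$ if there is no such time. Set $l=\lfloor t-t_0\rfloor$ and $N_i=\|m_x(t_0+i)\|$ for $0\le i\le l$.

Each $N_i$ is at least $RB$, so (11) gives $N_{i+1}\le e^{-\lambda/2}N_i$. Hence $B/N_i\le R^{-1}e^{-\lambda(l-i)/2}$, and
$$
\prod_{i=0}^{l}\big(1+C_1(B/N_i)^{1/6}\big)\le1+\varepsilon .
$$
Repeated use of (11) gives $\|m_x(t)\|\le(1+\varepsilon)e^{-\lambda(t-t_0)}\|m_x(t_0)\|$. The claim follows for either choice of $t_0$. $\square$

In particular, under any admissible feedback, a state with $\|m_{0,x}\|=N\ge1$ lies in a fixed bounded subset of $H^1$ after the time $\lambda^{-1}\log N$.

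The rate $\lambda$ is the first eigenvalue of the problem
$$
a_t=\kappa a_{xx},\qquad a(0,t)=a(L,t)=0,\qquad a(x,0)=a_0(x). \tag{12}
$$
This problem also bounds the energy in each part of the wire.

**Theorem 5.** *Let $T>0$ and $N_j\to\infty$. Let $m^j$ solve (1) with fields $u^j$ such that $\iint|u^j|^2=o(N_j^2)$. Suppose that $|m^j_{0,x}|/N_j\to a_0$ in $L^2$, and let $a$ solve (12). Then, for every continuous $\chi\ge0$ on $[0,L]$,*
$$
\limsup_{j\to\infty}\frac1{N_j^2}\int\chi\,|m^j_x(T)|^2\le\int\chi\,a(T)^2 .
$$

**Proof.** Write $v_j=|m_x^j(T)|/N_j$. Given $\varepsilon>0$, choose a nonnegative $b_0\in C_c^\infty(0,L)$ with $\|b_0-a_0\|\le\varepsilon$. Let $b$ solve (12) with initial value $b_0$, and put $A=b+\varepsilon$. As $\varepsilon\to0$, $A(T)\to a(T)$ uniformly. Furthermore,
$$
\frac{a_0^2}{A(0)}\le b_0+2|a_0-b_0|+\frac{|a_0-b_0|^2}{\varepsilon}.
$$
For every smooth $\psi\ge0$ with $\psi_t+\kappa\psi_{xx}=0$, inequality (10) therefore gives
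$$
\limsup_{j\to\infty}\int\frac{\psi(T)}{A(T)}v_j^2\le\int\psi(0)b_0+C\varepsilon\max\psi . \tag{13}
$$

Suppose first that $\chi\in C_c^\infty(0,L)$. Let $\psi$ have zero boundary values and final value $\chi A(T)$. Then $\int\psi b$ is constant in time, and $\max\psi\le\max(\chi A(T))$. Letting $\varepsilon\to0$ in (13) proves the claim in this case.

The choice $\psi=1$ shows that
$$
\limsup_{j\to\infty}\int\chi v_j^2\le\max(\chi a(T))\int a_0
$$
for every continuous $\chi\ge0$. Since $a(T)$ vanishes at the ends, any such $\chi$ is a sum $\chi_1+\chi_2$ of nonnegative functions with $\chi_1\in C_c^\infty(0,L)$ and $\max(\chi_2a(T))$ arbitrarily small. The general case follows. $\square$

These are upper bounds. A curve wound many times around a great circle can slide off it, so a feedback might be expected to make every solution decay much faster. The topology of paths on the sphere prevents this.

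Fix a unit vector $r$. Let $\Sigma$ be the unit circle orthogonal to $r$, and fix $p\in\Sigma$. For $s=(s_1,\dots,s_n)\in\Sigma^n$, define the unit speed path
$$
\gamma_s(\theta)=\cos\theta\;r+|\sin\theta|\,s_i,\qquad(i-1)\pi\le\theta\le i\pi,\quad i=1,\dots,n .
$$
This is a Bott–Samelson family [12]. The following is an elementary form of its homological nontriviality.

**Lemma 6.** *Let $\Gamma_s:[0,n\pi]\to S^2$, $s\in\Sigma^n$, be a continuous family of paths that is homotopic to the family $\gamma_s$ with fixed endpoints. Then some $\Gamma_s$ passes in order through the $n$ points $p,-p,p,\dots$*

**Proof.** Let $\Delta=\{0\le\theta_1\le\dots\le\theta_n\le n\pi\}$, and consider the map
$$
\Sigma^n\times\Delta\to(S^2)^n,\qquad(s,\theta)\mapsto\big(\Gamma_s(\theta_1),\dots,\Gamma_s(\theta_n)\big).
$$
Both spaces have dimension $2n$. On the boundary, either two consecutive components agree or one component is $\pm r$. The boundary therefore misses $(p,-p,p,\dots)$ throughout the homotopy, and the degree modulo $2$ at this point is constant.

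Each $\gamma_s$ meets $\Sigma$ exactly $n$ times. For that family, the only preimage is given by $\theta_i=(i-\frac12)\pi$ and $s_i=(-1)^{i-1}p$, and it is regular. Thus the degree is nonzero. $\square$

The ends of the wire are free, so turns can escape through them. A *reversal* at $x=0$ is a time interval $[t_1,t_2]$ with $m(0,t_2)=-m(0,t_1)$.

**Lemma 7.** *Let $0<2d<L$ and $0<T\le1$, and put $\eta=e^{-d^2/(16\kappa T)}$. Let $m$ solve (1) with $\|u(t)\|\le U$, $\|m_{0,x}\|\le N$ and $m_{0,x}=0$ on $[0,2d]$. If $N\ge N_0(\nu,L,d,T,U)$, then $[0,T]$ contains at most $C\eta N$ nonoverlapping reversals at $x=0$. The constant $C$ depends only on $\nu$, $L$ and $d$.*

**Proof.** Put $M=\eta N$ and $\rho=M^{-1/2}$. Throughout, $N$ is taken sufficiently large.

*Step 1.* The energy on $[0,d]$ is estimated with an exponential weight, as in [14]. In (4) take
$$
w=\exp\big(-\alpha(x-d)_+-2\kappa\alpha^2t\big),\qquad\alpha=\frac d{4\kappa T}.
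$$
Young's inequality gives $\frac d{dt}\int wE\le\kappa U^2$. Initially $\int wE\le\eta^4N^2$, and $w\ge\eta^2$ on $[0,d]\times[0,T]$. Therefore
$$
\int_0^T\!\!\int_0^d|m_x|^2\le CM^2. \tag{14}
$$

*Step 2.* It will be shown that
$$
D:=\int_0^T\!\!\int_0^\rho\big(|m_t|^2+|\tau|^2\big)\le CM^{3/2}. \tag{15}
$$
Let $\zeta\ge0$ be a smooth cutoff equal to $1$ on $[0,d/2]$ and to $0$ on $[d,L]$. Use (9) with
$$
A=y=x+\rho,\qquad\psi=(2-\rho/y)\zeta .
$$
Initially $\int wE=0$. On $[0,d/2]$,
$$
w\ge\frac1y,\qquad g=\frac1y,\qquad\varphi=\frac2{y^2},\qquad\frac{\psi_{xx}}A=-\frac{2\rho}{y^4}.
$$
Thus (9) controls the integrals of $y^{-1}|m_t-\kappa m_x/y|^2$ and $\rho y^{-4}|m_x|^2$ over this region. Since $\rho\le y$, these bound the corresponding part of
$$
Y=\rho\iint y^{-2}\big(|m_t|^2+y^{-2}|m_x|^2\big).
$$
By (5), the part of $Y$ with $x>d/2$ is at most $C\rho N^2\le M^2$. The term in (9) containing $\psi_{xx}$ on $[d/2,d]$ is bounded by (14). Applying the Cauchy–Schwarz inequality to the field term gives
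$$
Y\le C\Big(M^2+\Big|\iint\varphi\,\omega\Big|+U(Y/\rho)^{1/2}\Big).
$$

A fixed multiple of $\varphi$ satisfies the hypothesis of Lemma 2. With $h=\beta\rho$ and $0<\beta\le1$, that lemma gives
$$
\Big|\iint\varphi\,\omega\Big|\le C\beta\big(Y+U^2/\rho\big)+C\beta^{-3}\rho^{-4}.
$$
Now $\rho^{-4}=M^2$ and $U^2/\rho\le M^2$. A small fixed $\beta$ therefore yields $Y\le CM^2$. Since $D\le C(\rho Y+U^2)$, (15) follows.

*Step 3.* At most $T/\rho^2\le M$ of the reversals last longer than $\rho^2$. Consider a reversal $I$ of duration $|I|=\ell^2\le\rho^2$, and put
$$
D_I=\int_I\int_0^\ell\big(|m_t|^2+|\tau|^2\big),\qquad H(t)=\int_0^\ell(1-x/\ell)E\,dx .
$$
The boundary condition implies $\int_0^\ell|m_x|^2\le\ell^2\int_0^\ell|\tau|^2$. Hence the mean of $H$ over $I$ is at most $D_I/2$, and
$$
|H'|=\Big|\int_0^\ell\big(m_x/\ell-(1-x/\ell)\tau\big)\cdot m_t\Big|\le\int_0^\ell\big(|m_t|^2+|\tau|^2\big).
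$$
It follows that $\int_0^{\ell/2}|m_x|^2\le4H\le6D_I$ on $I$.

Thus $m(0,t)$ is within $(3\ell D_I)^{1/2}$ of the mean of $m(\cdot,t)$ over $[0,\ell/2]$. By the Cauchy–Schwarz inequality, this mean moves by at most $(2\ell D_I)^{1/2}$ during $I$. Since $m(0,t)$ moves by $2$,
$$
2\le5(\ell D_I)^{1/2},\qquad\text{and so}\qquad1\le C|I|^{1/3}D_I^{2/3}.
$$
By Hölder's inequality and (15), the number of these reversals is at most $CT^{1/3}D^{2/3}\le CM$. $\square$

For a given feedback, the worst-case reduction of a large error in time $T$ is
$$
G(T)=\lim_{N\to\infty}\ \sup_{m_0\in\mathcal M,\ \|m_{0,x}\|\ge N}\frac{\|m(T)-r\|_{H^1}}{\|m_0-r\|_{H^1}} .
$$

**Theorem 8.** *Fix any admissible feedback.*

*(i) Let $a_0\ge0$ be smooth, not identically zero, and zero within a distance $2d>0$ of both ends. Let $a$ solve (12), and put $N_n=n\pi/\int a_0$. For every $0<T\le1$ there are closed-loop solutions $m^n$ with $|m^n_{0,x}|=N_na_0$ and*
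$$
\limsup_{n\to\infty}\Big\|\frac{|m^n_x(T)|}{N_n}-a(T)\Big\|^2\le Ce^{-d^2/(16\kappa T)}.
$$
*The constant $C$ is independent of $T$ and of the feedback.*

*(ii) $G(T)\le e^{-\lambda T}$ for all $T>0$, and*
$$
\lim_{T\to0}\frac{\log G(T)}T=-\lambda .
$$

**Proof.** (i) Consider the initial states
$$
m_0^s(x)=\gamma_s\Big(N_n\int_0^xa_0\Big),\qquad s\in\Sigma^n .
$$
They satisfy $|m^s_{0,x}|=N_na_0$ and depend continuously on $s$ in $H^1$. By Theorem 1, the solutions $m^s(x,t)$ are jointly continuous in $(s,x,t)$.

Let $\Gamma_s$ be the image under $m^s$ of the path that runs up the left side of $[0,L]\times[0,T]$, along the top, and down the right side. Deforming this path to the bottom side and reparametrizing shows that Lemma 6 applies. Let $m^n$ be a solution provided by that lemma.

Of its $n-1$ consecutive passages between $p$ and $-p$, at most two straddle a corner. By Lemma 7 and its mirror image, at most $C\eta N_n$ lie on the vertical sides when $n$ is large. Each remaining passage lies on the top and has length at least $\pi$. With $v_n=|m_x^n(T)|/N_n$, this gives
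$$
\liminf_{n\to\infty}\int v_n\ge\int a_0-C\eta .
$$

Now apply (10) with $A=a+\varepsilon$ and $\psi=1$. It gives $\limsup\int v_n^2/A(T)\le\int a_0$. Also $\int A(T)\le\int a_0+\varepsilon L$. Expanding the square,
$$
\limsup_{n\to\infty}\int\frac{(v_n-A(T))^2}{A(T)}\le2C\eta+\varepsilon L .
$$
Since $A\le\max a_0+\varepsilon$, letting $\varepsilon\to0$ proves (i).

(ii) Since $\|m-r\|\le2\sqrt L$, only the gradients contribute to $G$. The upper bound follows from Theorem 4. By (i), as $T\to0$,
$$
G(T)\ge\frac{\|a(T)\|-C\eta^{1/2}}{\|a_0\|}=1-\kappa\frac{\|a_0'\|^2}{\|a_0\|^2}\,T+o(T).
$$
The infimum of $\|a_0'\|^2/\|a_0\|^2$ over the functions allowed in (i) is $\pi^2/L^2$. This gives the limit. $\square$

Consequently, $\lambda$ cannot be increased in Theorem 4 even if only the solutions of one closed loop are considered. This includes the uncontrolled equation and proportional control with any gain.

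## 4 Example

The following solutions show where the term $1/\nu$ comes from. Fix $T>0$ and a cutoff $\chi\in C_c^\infty(0,L)$ with $0\le\chi\le1$. Define
$$
\theta=e^{-\lambda t}\cos\frac{\pi x}L,\qquad b=-\frac{\chi\,\theta_t}{(1+\nu^2)\theta_x^2},
$$
and
$$
m=\Big(\cos\frac bN\cos N\theta,\ \cos\frac bN\sin N\theta,\ \sin\frac bN\Big). \tag{16}
$$
This is a tightly wound spiral, tilted from the equator by an angle of order $1/N$. It is smooth and satisfies the boundary conditions.

Put $e_1=(-\sin N\theta,\cos N\theta,0)$ and $e_2=m\times e_1$. Uniformly on $[0,L]\times[0,T]$,
$$
m_t=N\theta_te_1+O(N^{-1}),\qquad\tau=N\theta_{xx}e_1+Nb\,\theta_x^2e_2+O(N^{-1}).
$$
The small tilt produces an exchange field of order $N$ in the direction $e_2$, and precession about this field unwinds the spiral. By (2) and $\theta_t=\kappa\theta_{xx}$, the function (16) solves (1) exactly with
$$
u=\frac{m_t}\kappa-\frac{m\times m_t}{1+\nu^2}-\tau=-N\frac{(1-\chi)\theta_t}{1+\nu^2}\,e_2+O(N^{-1}). \tag{17}
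$$

**Theorem 9.** *Let $\mu\in\mathbb R$. There is a constant $C$ such that*
$$
\|m_x(t)\|\le C\Big(e^{-\mu t}\|m_{0,x}\|+1+\sup_{s\ge0}\|u(s)\|\Big) \tag{18}
$$
*for all $t\ge0$ and all solutions of (1) if and only if $\mu\le\lambda$.*

**Proof.** Sufficiency follows from Theorem 4. Conversely, apply (18) at time $T$ to (16), with the field (17) switched off after that time. Dividing by $N$ and letting $N\to\infty$ gives
$$
e^{-\lambda T}\|\theta_x(\cdot,0)\|\le C\big(e^{-\mu T}\|\theta_x(\cdot,0)\|+\lambda\|1-\chi\|\big).
$$
The last term can be made arbitrarily small. Thus $e^{-\lambda T}\le Ce^{-\mu T}$ for every $T$, and so $\mu\le\lambda$. $\square$

For the parameters $\nu=0.02$ and $L=1$ used in [2], the rate in (6) is about $0.197$, while $\lambda$ is about $494$. Their ratio is $2501$. The level $R$ in Theorem 4 has not been estimated, so this comparison concerns states of very large energy. It makes no prediction for the single turn simulated in [2].

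## 5 Conclusion

The exchange-only Landau–Lifshitz equation with free ends has two decay rates. Without a field, the slowest nonconstant mode near equilibrium decays at the rate $\nu\pi^2/L^2$. Far from equilibrium, and in any bounded field, the guaranteed rate is $(\nu+1/\nu)\pi^2/L^2$. For $\nu<1$ this rate increases as the damping is reduced. The estimate brings the state to a bounded set and does not assert convergence to $r$.

The gain has no effect on the large-amplitude rate in the limit of short times. For every admissible feedback, there are large solutions whose gradient modulus at a short time $T$ agrees with the heat equation up to a relative error that is exponentially small in $1/T$.

Over long times, optimality was shown with the help of a field that is small in $L^2$ relative to the initial gradient. Whether $G(T)=e^{-\lambda T}$ for every $T$ and every admissible feedback is left open, as is the dependence of $R$ on $\nu$.
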